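\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Energy Proof of Inertial Vector Based Attitude Stabilization Without Angular Velocity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the stability theorem of Benziane, Benallegue, Chitour and Tayebi for their velocity-free attitude control loop. The hypotheses are theirs: two non-collinear reference vectors, commuting positive definite gain matrices, and a weight matrix with simple eigenvalues. One energy lemma is applied to the closed loop and to its linearization. It yields the eight equilibria, convergence of all trajectories, hyperbolicity and instability of the six undesired equilibria, and almost global stability. Neither a resolvent computation nor an invariant manifold theorem is needed. The gain matrices must commute in a common frame, as they do in the closed loop equations of those authors; an example shows that this cannot be omitted.
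\end{abstract}

\section{Introduction}

Steering a rigid body to a prescribed orientation is a basic task for satellites and aerial vehicles. Continuous time-invariant feedback cannot achieve it with global asymptotic stability \cite{Bhat}, so one asks for convergence from an open and dense set of initial conditions. An energy function usually shows that every trajectory tends to an equilibrium. Most of the work then goes into the undesired equilibria. For mechanical systems with strict damping of the velocity, general results are available (see, for instance, \cite{Kod,Welde}).

Without gyroscopes, damping has to pass through an auxiliary system, and these results do not apply directly. Tayebi, Roberts and Benallegue \cite{TRB} designed a controller that uses only vector measurements and an auxiliary quaternion. Benziane, Benallegue, Chitour and Tayebi \cite{BBCT} replaced that quaternion by a linear filter. Their Theorem~1, recalled in Section~\ref{sec:stab}, describes the resulting closed loop when two reference vectors are non-collinear and a weight matrix has simple eigenvalues.

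The proof in \cite{BBCT} moves each undesired equilibrium to the identity by a quaternion change of variables and computes the Jacobian there. It excludes a zero eigenvalue by diagonalizing a stiffness matrix, and the other imaginary eigenvalues by expanding a complex resolvent in the eigenbases of the gains. A separate nonlinear argument gives instability, and invariant manifolds give density. The recent analysis of a related multi-agent controller \cite{ABT} uses the same change of variables and stiffness matrix, followed by the study of a rational matrix function of the eigenvalue.

The present proof replaces these steps by two observations. (a) The potential is a quadratic form on the unit sphere of $\R^4$. After subtracting a constant from it, one linearizes the closed loop just by freezing its coefficients, so the energy lemma used for convergence applies again unchanged. (b) The strict inequality obtained in this way persists, in weak form, for differences of nearby nonlinear trajectories. Fubini's theorem then shows that the undesired basins have measure zero.

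The Lyapunov function and the arguments for convergence and for the domains of attraction are those of \cite{BBCT}. Viewing critical attitudes as eigenvectors of a $4\times4$ matrix goes back to Davenport's method (see \cite{Shuster}). Locating a spectrum through an indefinite energy is the idea of the inertia theorem of Chen and Wimmer \cite{Chen,Wimmer}. Evaluating such a form on the difference of two orbits is the cone technique of hyperbolic dynamics \cite{Lew,Zg}. We borrow these ideas but invoke none of these results. Beyond basic facts on differential equations, the proof uses only the theorems of Lyapunov, LaSalle and Fubini.

\section{Notations and Problem Formulation}

\subsection{Notations}

For $x\in\R^3$, let $S(x)$ be the skew-symmetric matrix of $y\mapsto x\times y$, so that $S(x)^2=xx^T-\|x\|^2I$. The quaternion product is written $\odot$. To $Q=(q_0,q)\in\mathbb S^3$ we attach a rotation and a $4\times3$ matrix,
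\[
\mathcal R(Q)=I+2q_0S(q)+2S(q)^2,\qquad
E(Q)=\begin{bmatrix}-q^T\\ q_0I+S(q)\end{bmatrix}.
\]
Since $E(Q)^TE(Q)=I$ and $E(Q)^TQ=0$,
\begin{equation}\label{eq:ker}
\ker E(Q)^T=\R Q.
\end{equation}

\subsection{Problem formulation}

A rigid body with symmetric positive definite inertia $J$, attitude $Q$ and angular velocity $\omega$ obeys
\[
\dot Q=\tfrac12E(Q)\omega,\qquad J\dot\omega=-S(\omega)J\omega+\tau .
\]
The only measurements are $b_i=\mathcal R(Q)^Tr_i$, $1\le i\le n$, where the $r_i$ are fixed vectors. They satisfy $\dot b_i=S(b_i)\omega$. The torque $\tau$ must stabilize a constant attitude $R_d=\mathcal R(Q_d)$.

\subsection{Assumptions}\label{sec:ass}

We keep the hypotheses of \cite{BBCT}.
\begin{itemize}
\item The vectors $r_1$ and $r_2$ are not collinear.
\item The gains are numbers $\rho_i>0$, symmetric positive definite $3\times3$ matrices $\Lambda_i$, and quadratic polynomials $P_i$ that are positive on $(0,\infty)$.
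\item \textbf{(GEN)} The eigenvalues of $W_\rho=\sum_i\rho_iS(r_i)^TS(r_i)$ are simple.
\end{itemize}
No nonzero vector is parallel to both $r_1$ and $r_2$, so $W_\rho$ is positive definite. Let $v_1,v_2,v_3$ be orthonormal eigenvectors of $W_\rho$.

\section{The Attitude Controller and the Closed Loop Dynamics}

\subsection{Filter and control law}

The filter and the torque are
\begin{equation}\label{eq:law}
\dot{\hat b}_i=R_d^TP_i(\Lambda_i)R_d\,(b_i-\hat b_i),\qquad
\tau=\sum_{i=1}^n\rho_iS(R_d^Tr_i)b_i+\sum_{i=1}^nS(b_i)\,R_d^T\Lambda_iR_d\,\dot{\hat b}_i .
\end{equation}
The torque printed in \cite{BBCT} has $\Lambda_i$ in place of $R_d^T\Lambda_iR_d$. The two agree when $R_d=I$, as in the simulations there. For general $R_d$, it is \eqref{eq:law} that produces the closed loop analysed in \cite{BBCT}, and the printed torque can fail to stabilize (Section~\ref{sec:gains}).

\subsection{Closed loop dynamics}

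Let $\bar Q=(\bar q_0,\bar q)=Q\odot Q_d^{-1}$, stack the vectors $R_d(b_i-\hat b_i)$ into $\xi\in\R^{3n}$, and write $\omega$ for $R_d\omega$ from now on. Let $B_d(\bar Q)$ be the $3n\times3$ matrix with blocks $S(R_db_i)=S(\mathcal R(\bar Q)^Tr_i)$. It is injective, because $r_1$ and $r_2$ are not collinear. Put
\[
J_d=R_dJR_d^T,\quad \Gamma=\diag(\Lambda_i),\quad A_d=\diag(P_i(\Lambda_i)),\quad K=\Gamma A_d,\quad N=\diag(0,W_\rho)\in\R^{4\times4}.
\]
The matrices $J_d$, $K$ and $KA_d$ are symmetric positive definite. For $r\in\R^3$, the formula for $\mathcal R$ gives
\[
S(r)\mathcal R(\bar Q)^Tr=2\bar q_0S(r)^2\bar q+2(r^T\bar q)S(r)\bar q=2(\bar q_0I-S(\bar q))S(r)^2\bar q .
\]
Hence $R_d$ times the first sum in \eqref{eq:law} equals $-2(\bar q_0I-S(\bar q))W_\rho\bar q=-2E(\bar Q)^TN\bar Q$. The state $\chi=(\xi,\bar Q,\omega)$ therefore evolves on $\Upsilon=\R^{3n}\times\mathbb S^3\times\R^3$ according to
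\begin{equation}\label{eq:cl}
\left\{
\begin{aligned}
\dot\xi&=-A_d\xi+B_d(\bar Q)\omega,\\
\dot{\bar Q}&=\tfrac12E(\bar Q)\omega,\\
J_d\dot\omega&=S(J_d\omega)\omega-2E(\bar Q)^TN\bar Q-B_d(\bar Q)^TK\xi .
\end{aligned}\right.
\end{equation}
This is exactly System (24) of \cite{BBCT}.

\section{Stability Analysis of the Controller}\label{sec:stab}

We first prove an energy lemma, in a form that covers both \eqref{eq:cl} and its linearizations. For a constant symmetric $4\times4$ matrix $H$, possibly indefinite, define the quadratic form
\[
V_H(\xi,x,\omega)=\xi^TK\xi+4x^THx+\omega^TJ_d\omega .
\]

\begin{lem}\label{lem}
Suppose that, on a time interval of positive length,
\begin{equation}\label{eq:gen}
\dot\xi=-A_d\xi+B\omega,\qquad \dot x=\tfrac12E\omega,\qquad
J_d\dot\omega=G\omega-2E^THx-B^TK\xi,
\end{equation}
where the matrices $B,E,G$ may depend on time, $B$ is injective and $G$ is skew-symmetric. Then $V_H$ is nonincreasing along this solution. If it is constant, then $\xi$, $\omega$ and $E^THx$ vanish identically.
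\end{lem}

\begin{IEEEproof}
The cross terms cancel and $\omega^TG\omega=0$, so $\dot V_H=-2\xi^TKA_d\xi\le0$. If $V_H$ is constant, then $\xi\equiv0$. The first equation gives $\omega\equiv0$, and the third gives $E^THx\equiv0$.
\end{IEEEproof}

The Lyapunov function of \cite{BBCT} is the restriction of $V_N$ to $\Upsilon$,
\[
V=\xi^T\Gamma A_d\xi+4\bar q^TW_\rho\bar q+\omega^TJ_d\omega .
\]
Its sublevel sets are compact.

\begin{thm}[{\cite[Theorem 1]{BBCT}}]\label{thm}
Under the assumptions of Subsection~\ref{sec:ass}, including \textbf{(GEN)}, System \eqref{eq:cl} has the following properties.
\begin{enumerate}
\item[(1)] Its equilibria are the eight points $\Omega_1^\pm=(0,(\pm1,0),0)$ and $\Omega_{i+1}^\pm=(0,(0,\pm v_i),0)$, $i=1,2,3$.
\item[(2)] Every trajectory converges to one of them.
\item[(3)] Let $c=4\lambda_{\min}(W_\rho)$. Each of $\Omega_1^\pm$ is locally asymptotically stable and attracts every point of the corresponding set
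\[
V_c^\pm=\{\chi\in\Upsilon\mid V(\chi)<c,\ \pm\bar q_0>0\}.
\]
\item[(4)] At each of the other six equilibria, the linearization has no eigenvalue on the imaginary axis and at least one with positive real part. The set $\Upsilon_0$ of initial conditions attracted to $\Omega_1^+$ or $\Omega_1^-$ is open and dense. Moreover, its complement has measure zero.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
\emph{Items (1) and (2).} Lemma~\ref{lem} applies to \eqref{eq:cl} with $x=\bar Q$ and $H=N$. By \eqref{eq:ker}, a solution with constant $V$ has $\xi=0$, $\omega=0$ and $N\bar Q\in\R\bar Q$. Conversely, every such point is an equilibrium. The four eigenvalues of $N$ are simple, and its eight unit eigenvectors give Item~(1).

Since $V$ is nonincreasing, every trajectory exists for all $t\ge0$ and stays in a compact set. By LaSalle's principle, its limit set is nonempty, connected, and made of solutions with constant $V$. That set is therefore one of the eight points.

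\emph{Item (3).} The points $\Omega_1^\pm$ are strict local minima of $V$, hence stable. Wherever $\bar q_0=0$ we have $V\ge c$. So a trajectory starting in $V_c^\pm$ can neither reach the set $\{\bar q_0=0\}$ nor converge to a point of it. By Item~(2), it converges to $\Omega_1^\pm$.

\emph{Item (4).} Let $\Omega=(0,Q_*,0)$ be one of the other equilibria, with $NQ_*=\lambda Q_*$ and $\lambda>0$. Put $H=N-\lambda I$. This symmetric matrix has kernel $\R Q_*$, so it maps $Q_*^\perp$ bijectively onto itself. By \eqref{eq:ker},
\[
E(\bar Q)^TN\bar Q=E(\bar Q)^TH(\bar Q-Q_*).
\]
After this substitution, every term on the right of \eqref{eq:cl} is a matrix times one of $\xi$, $\bar Q-Q_*$, $\omega$, all of which vanish at $\Omega$. The linearization $\dot z=Lz$ on the tangent space $\mathcal T=\R^{3n}\times Q_*^\perp\times\R^3$ is thus \eqref{eq:gen} with $B=B_d(Q_*)$, $E=E(Q_*)$ and $G=0$. By \eqref{eq:ker} again, $E(Q_*)^TH$ is injective on $Q_*^\perp$. Lemma~\ref{lem} now gives
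\begin{equation}\label{eq:strict}
V_H(e^{tL}z)<V_H(z)\qquad\text{for all } t>0 \text{ and } z\in\mathcal T\setminus\{0\}.
\end{equation}
The direction $u=(0,(1,0),0)$ of the $\bar q_0$-axis lies in $\mathcal T$, and
\begin{equation}\label{eq:neg}
V_H(u)=-4\lambda<0.
\end{equation}

An eigenvalue of $L$ on the imaginary axis would give a nonzero real solution that is periodic or constant, contradicting \eqref{eq:strict}. If all eigenvalues had negative real part, then $V_H(u)\ge\lim_{t\to\infty}V_H(e^{tL}u)=0$, contradicting \eqref{eq:neg}. This proves the spectral assertions.

Next let $\phi$ be the time-one map of \eqref{eq:cl}, a diffeomorphism of $\Upsilon$ onto an open subset. Near $\Omega$, use orthogonal projection onto $\mathcal T$ as a chart, so that $\phi(0)=0$ and $D\phi(0)=e^L$. By \eqref{eq:strict} and compactness of the unit sphere of $\mathcal T$, every linear map $M$ close enough to $e^L$ satisfies $V_H\circ M\le V_H$. Taking $M=\int_0^1D\phi(z+s(y-z))\,ds$, we find a closed ball $U$ centered at $0$ such that
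\[
V_H(\phi(y)-\phi(z))\le V_H(y-z)\qquad\text{for all }y,z\in U.
\]
Let $\Sigma\subset U$ be the Borel set of points whose iterates stay in $U$ and tend to $0$. For $y,z\in\Sigma$,
\[
V_H(y-z)\ge\lim_{k\to\infty}V_H(\phi^k(y)-\phi^k(z))=0 .
\]
By \eqref{eq:neg}, each line parallel to $u$ meets $\Sigma$ at most once, so $\Sigma$ has measure zero by Fubini's theorem. The same holds for $\bigcup_{k\ge0}\phi^{-k}(\Sigma)$, which contains every point attracted to $\Omega$.

By Item~(2), the complement of $\Upsilon_0$ has measure zero, and hence $\Upsilon_0$ is dense. By Item~(3), $\Upsilon_0=\bigcup_{k\ge0}\phi^{-k}(\{V<c\})$, which is open.
\end{IEEEproof}

\section{Choice of the Control Gains}\label{sec:gains}

The two remarks below concern the scope of Theorem~\ref{thm}. Its proof does not depend on them.

\begin{rem}
The polynomial form of the gains plays no role. Theorem~\ref{thm} holds for \eqref{eq:cl}, with $V=V_N$ and the same proof, whenever $K$ and $KA_d+A_d^TK$ are symmetric positive definite.
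\end{rem}

\begin{rem}
The factor $R_d^T\Lambda_iR_d$ in \eqref{eq:law} cannot in general be replaced by $\Lambda_i$. That replacement turns $K$ in \eqref{eq:cl} into $K'=\diag(R_d\Lambda_iR_d^TP_i(\Lambda_i))$, which need not be symmetric. Take $n=2$ and
\[
r_1=(0,0,1),\quad r_2=(1,0,0),\quad \rho=(1,2),\quad \Lambda_1=\diag(1,3,1),\quad \Lambda_2=I,\quad P_i(s)=s^2,
\]
and let $R_d$ be the rotation by $\pi/4$ about $r_1$. Then $W_\rho=\diag(1,3,2)$ satisfies \textbf{(GEN)}. With $B$ the value of $B_d$ at $\Omega_1^+$, set
\[
C=B^TK'B=\begin{bmatrix}18&1&0\\9&3&0\\0&0&1\end{bmatrix},\qquad
J_0=W_\rho+\tfrac12(C+C^T)=\begin{bmatrix}19&5&0\\5&6&0\\0&0&3\end{bmatrix},
\]
and choose $J_d=\varepsilon^2J_0$ with $\varepsilon>0$. For $\operatorname{Re}s>0$, eliminating the filter and attitude variables shows that $s/\varepsilon$ is an eigenvalue of the linearization at $\Omega_1^+$ exactly when
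\[
\det\big(s^2J_0+W_\rho+sB^TK'(sI+\varepsilon A_d)^{-1}B\big)=0.
\]
As $\varepsilon\to0$, this determinant converges, locally uniformly in the right half-plane, to
\[
\det(s^2J_0+W_\rho+C)=3(s^2+1)\big(89(s^2+1)^2+16\big).
\]
The limit has a zero in that half-plane, with $s^2=-1+4\mathrm i/\sqrt{89}$. By Rouch\'e's theorem, so does the determinant for small $\varepsilon$, and $\Omega_1^+$ is then unstable.
\end{rem}

\section{Conclusions}

All four assertions of the theorem of \cite{BBCT} have been derived, for the closed loop studied there and under the same hypotheses, from one energy lemma used twice. On the nonlinear system, the lemma gives the equilibria and convergence. On the linearization, it gives the strict decrease of a form that is negative along the $\bar q_0$-axis. This fact accounts for hyperbolicity, for instability, and for the zero measure of the undesired basins.

\end{document}
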